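\documentclass[a4paper,11pt]{article}
\usepackage[left=3cm,right=3cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cdfs}{\mathsf{cDFS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\title{Strategic hiding among cycles:\\ a two-thirds law for search at bounded distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a game introduced by Bloch, Dutta and Dziubi\'nski, a hider builds a connected network with $n$ nodes and at most $b$ links and hides an object within distance $d$ of a source. A seeker, who does not know the network, looks for the object by expanding search. They solved the game for trees and gave an upper bound for one cycle. We allow any number of cycles. For fixed $d$ we show that the seeker needs at most $\sum_v \deg(v)/(\deg(v)+1)+o(b)$ expected steps, and hence at most $2b/3+o(b)$. A flower network with $b\approx n+n/(d+1)$ shows that the constant $2/3$ is optimal as $d$ grows. This determines the value up to a factor $1+O(1/d)$ for such budgets, and for all large budgets if the hider may choose $n$. If the seeker cannot see where a link leads before crossing it, our bound is sharp for every budget $b=\beta n$ with $\beta>1$, as first $n$ and then $d$ tend to infinity.
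\end{abstract}

\section{Introduction}

An intruder who has gained a foothold in a computer network learns its structure one machine at a time. So does an investigator who follows the contacts of one known member of a clandestine group. The designer of the network would like this process to be slow, but he cannot simply put the valuable node far from the entry point, because legitimate users must reach it too. He can, however, pay for additional links that draw the intruder elsewhere. How much delay can links buy, and how should they be arranged?

\citet{BDD} model this conflict as a game between a hider, who designs a network on $n$ nodes with at most $b$ links, and a seeker, who explores it. When only trees are affordable, they show that randomized depth first search (DFS) is optimal and that hiding at distance $d$ yields $(n+d-1)/2$ expected steps. With one cycle DFS is no longer optimal, and they obtain the upper bound $9n/16+C(d)$ by mixing three strategies. Larger budgets are left open.

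\subsection{Our contribution}

We give one seeking strategy for networks with any number of cycles. For a fixed hiding distance $d$, it finds the object in at most
\[
\sum_{v}\frac{\deg(v)}{\deg(v)+1}+o(b)
\]
expected steps (Theorem~\ref{th:seeker}). The strategy is built on a non-backtracking DFS that contracts every cycle it closes. This search has an exact symmetry: on any network, it is as likely to lead from one exit to another as in the opposite direction. The symmetry replaces a case analysis of the cycles.

The bound implies that no design buys more than $2/3+o(1)$ steps per link. We show that a flower, made of cycles of length $d+2$ and a single stalk, comes within a factor $1-O(1/d)$ of this (Theorem~\ref{th:flower}). Thus, when links are the only scarce resource, the value tends to $2/3$ per link as first $b$ and then $d$ grow, against $1/2$ for trees. In the game with $n$ given, we obtain an approximate equilibrium for budgets slightly above $n+n/(d+1)$ (Corollary~\ref{cor:eq}).

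The strategy never uses the seeker's ability to see where a link leads before crossing it. For a seeker without this ability, as in a maze, we determine the limiting value for every linear budget (Theorem~\ref{th:blind}). It is $3n/4$ for $b=3n/2$, $4n/5$ for $b=2n$, and so on.

Two restrictions should be kept in mind. The distance $d$ is fixed while the network grows, and our error term is not explicit. Also, for the seeker of the original model, with $n$ given and $b/n$ bounded away from $1$, our upper and lower bounds do not meet.

\subsection{Related literature}

Expanding search, in which moving through the explored part of a network is free, is due to \citet{AL}. They solve the search game on known trees and on known $2$-edge-connected networks. \citet{Anderson} lets the hider choose an unknown network of given total length and charges the seeker for every traversal of a link. \citet{GA} solve that game with a randomized version of Tarry's algorithm. Part (ii) of Theorem~\ref{th:flower} is an asymptotic counterpart of their result for expanding search with a bounded hiding distance.

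Two recent papers study the order in which a randomized DFS reaches given nodes. \citet{GP} prove by an involution that a probabilistic DFS is equally likely to find either of two exits of a maze. Our search has the same property, but we need a symmetry among arbitrarily many exits. \citet{Petrucena} shows how to reach a target while avoiding an unknown node of degree $j$ with probability at least $2^{-j}$, if this is possible at all, and proves that this is optimal in the worst case. Theorem~\ref{th:seeker} says that for a nearby target the much larger probability $1/(j+1)$ can be had on average over the nodes. The sum $\sum_v 1/(\deg(v)+1)$ is familiar as the Caro--Wei bound on the independence number.

Contracting cycles during a search is an old idea. It is used in path-based DFS \citep{Gabow} and in the loop contracting random walk of \citet{RS}, which, unlike our search, may backtrack. Our proof of symmetry follows the pattern of cycle popping \citep{Wilson}, in that a run is split into cycles whose weights do not depend on where they are entered.

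\section{Preliminaries}

\paragraph{Graphs.} Graphs are finite, simple and undirected. We write $E(G)$ for the set of links of $G$, $\deg(v)$ for the degree of a node and $d_G(u,v)$ for distance. A \emph{leaf} is a node of degree one. A \emph{port} is a pair consisting of a node and a link incident with it. Each link has two ports, and \emph{crossing} one of them leads to the other.

\paragraph{Degree sums.} Let
\[
f(x)=\frac{x}{x+1},\qquad F(G)=\sum_{v}f(\deg(v)).
\]
Let $\bar f$ agree with $f$ at the non-negative integers and be linear between them. Both functions are increasing and concave, and $\bar f(x)\le f(x)\le (4+x)/9$. By Jensen's inequality, a graph with $n$ nodes and at most $b$ links satisfies
\begin{equation}\label{eq:jensen}
F(G)\le n\bar f(2b/n)\le \frac49 n+\frac29 b.
\end{equation}

\section{The model}

We use the model of \citet{BDD}. There are $n$ labelled nodes, one of which is the source $s$. The hider chooses a connected graph $G$ on them with at most $b$ links, where $b\ge n-1$, and a hiding node $t$. The seeker starts with $s$ visited. She sees all links incident with visited nodes and the labels of their ends. In each \emph{step} she visits a new neighbour of a visited node. For a mixed seeking strategy $\sigma$, let $T(\sigma,G,t)$ be the expected number of steps until $t$ is visited. The seeker's payoff is $-T(\sigma,G,t)$ and the hider's is $A(d_G(s,t))\,T(\sigma,G,t)$, where $A\ge0$ is non-increasing.

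Except in Corollary~\ref{cor:eq}, we take $A$ to be the indicator of $[0,d]$, as \citet{BDD} do for one cycle. The game is then a finite zero-sum game in which the hider must choose $d_G(s,t)\le d$. Its value is denoted by $\val(n,b,d)$.

We also consider a \emph{blind} seeker. She sees the labels and the ports of visited nodes, with the ports numbered by the hider. She may cross any port of a visited node whose link has not been crossed yet, and only then learns the node and port at the other end. This costs one step if that node is new, and nothing otherwise. The value of this game is denoted by $\val^\circ(n,b,d)$. The ordinary seeker can carry out any blind strategy, so $\val\le\val^\circ$.

\section{The analysis}

\subsection{Arbitrary budget}

We begin with the seeker's guarantee.

\begin{theorem}\label{th:seeker}
For all $d\ge1$ and $\varepsilon>0$ there are a constant $C$ and a mixed blind strategy $\sigma_{d,\varepsilon}$, which uses neither $n$ nor $b$, such that
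\[
T(\sigma_{d,\varepsilon},G,t)\le F(G)+\varepsilon|E(G)|+C
\]
for every connected graph $G$ and every node $t$ with $d_G(s,t)\le d$. Consequently, for fixed $d$ and $b\to\infty$, uniformly in $n$,
\[
\val(n,b,d)\le\val^\circ(n,b,d)\le n\bar f(2b/n)+o(b).
\]
\end{theorem}

\paragraph{The contracting DFS.} Let $H$ be a graph in which some leaves are designated as \emph{terminals}. Let $p$ be a terminal whose component contains another terminal. The \emph{contracting DFS} ($\cdfs$) from $p$ keeps the non-terminal nodes it has visited in a stack of disjoint \emph{clusters} $C_1,\dots,C_k$, with $C_k$ on top.

Each cluster has a set of \emph{internal} links. The ports of its nodes that belong to non-internal links are the \emph{ports of the cluster}, and $\partial C$ is their number. A non-internal link with both ends in $C$ contributes two ports. Each $C_i$ has an entry port. For $i<k$ it also has an exit port, which is linked to the entry port of $C_{i+1}$. All other ports of clusters are \emph{free}. In particular, $C_k$ has $\partial C_k-1$ free ports.

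The search first crosses the link of $p$. After that it always crosses a uniformly random free port of the top cluster. The stack is updated as follows.
\begin{enumerate}
\item[(a)] If a terminal is reached, the search stops.
\item[(b)] If a new non-terminal node $v$ is reached, the singleton cluster $\{v\}$ is pushed. Its entry port is the port of arrival.
\item[(c)] If a node of $C_i$ is reached, then $C_i,\dots,C_k$ are merged. The links joining consecutive ones, and the link just crossed, become internal.
\item[(d)] If $C_k$ has no free port, it is merged with $C_{k-1}$, and the link joining them becomes internal.
\end{enumerate}
A merged cluster inherits the entry port of its lowest part. Case (d) cannot arise with $k=1$, since then the component would contain no other terminal. No link is crossed twice, so the search stops at a terminal other than $p$. Let $P_H(p,q)$ be the probability that it stops at $q$. We put $P_H(p,q)=0$ if $p$ and $q$ lie in different components.

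\begin{lemma}\label{lem:sym}
For any two terminals, $P_H(p,q)=P_H(q,p)$. Hence
\begin{enumerate}
\item[(i)] $\sum_{p\ne q}P_H(p,q)\le1$ for every terminal $q$;
\item[(ii)] if $H$ is connected and has exactly three terminals, then $P_H(p,q)=1/2$ for all $p\neq q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each cluster record how it was assembled, but not where it was entered or in which direction its cycles were traversed. Formally, we define clusters and their weights $w$ recursively, writing $\omega(D)=w(D)/(\partial D-1)$ when $\partial D\ge2$.
\begin{itemize}
\item A non-terminal node is a cluster of weight $1$.
\item A \emph{ring} consists of a set of $j\ge1$ disjoint clusters $D_1,\dots,D_j$ and a set of $j$ further links that join them in a cycle. For $j=1$ the link joins two ports of $D_1$. The weight is $2\prod_i\omega(D_i)$.
\item A \emph{dead end} consists of disjoint clusters $D_1,D_2$ with $\partial D_1\ge2$ and $\partial D_2=1$, and a link joining them. The weight is $\omega(D_1)w(D_2)$.
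\end{itemize}
Rule (c) creates a ring and rule (d) creates a dead end. A cluster is on top only at the moment of its creation, because after the next move it is either buried or merged.

Suppose that the search has just pushed a node with entry port $h$. Let $C$ be any cluster that has $h$ as a port and is disjoint from the lower clusters. We claim that, with probability exactly $w(C)$, this level of the stack is occupied by $C$ before it is vacated.

We use induction on the construction of $C$. The claim is clear for a singleton. Let $C$ be a ring, and let $D_1$ be the part that contains $h$. For $C$ to be created, the level must first be occupied by $D_1$, and the search must then choose one of the two ring ports of $D_1$. This has probability $2\omega(D_1)$ and fixes a direction around the ring. For each further part $D_i$, in that direction, the next level must be occupied by $D_i$ and the search must then choose the remaining ring port of $D_i$. By induction this has conditional probability $\omega(D_i)$. These events are also sufficient for creating $C$, and the product is $w(C)$.

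If $C$ is a dead end, then all its ports, including $h$, belong to $D_1$. The search must create $D_1$, choose the link to $D_2$, and create $D_2$. This has probability $\omega(D_1)w(D_2)$, which proves the claim.

Now take disjoint clusters $C_1,\dots,C_k$, where $k\ge0$, and links joining consecutive members of the sequence $p,C_1,\dots,C_k,q$. By the claim, the search from $p$ stops at $q$ with exactly this stack and these links with probability $\prod_i\omega(C_i)$. So $P_H(p,q)$ is the sum of these products over all such sequences. Reversing the sequences gives $P_H(p,q)=P_H(q,p)$.

Part (i) follows because $\sum_pP_H(q,p)\le1$. In part (ii) there is one probability for each of the three pairs of terminals, and any two of them sum to $1$.
\end{proof}

To search a connected graph $H$ from $s$, attach a terminal leaf $s'$ to $s$ and run $\cdfs$ from $s'$. For the analysis we also attach a terminal leaf $t'$ to $t\ne s$. This has no effect before $t$ is visited, so the seeker does not need to know $t$. Call a node $v$ \emph{persistent} if the singleton $\{v\}$ is on the stack when $t'$ is reached.

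\begin{lemma}\label{lem:degree}
Let $v\notin\{s,t\}$ be a node of $H$. Let $\alpha$ be the probability that $v$ is visited before $t'$, and $\pi$ the probability that $v$ is persistent. Then $\alpha\le f(\deg(v))+\pi$.
\end{lemma}

\begin{proof}
Let $D$ be the degree of $v$ in $H$, and attach a third terminal leaf $v'$ to $v$. By Lemma~\ref{lem:sym}(ii), the search on this modified graph stops at $v'$ with probability $1/2$.

We first show that if the port leading to $v'$ is a free port of the top cluster $C$, then the search stops at $v'$ with conditional probability at least $1/2$. Let a \emph{round} last until $C$ is merged or the search stops, and let $N$ be the number of free ports of $C$. The round ends at $v'$ with probability $1/N$.

Form a graph $H'$ by deleting $s'$ and the nodes on the stack, and replacing each free port of the stack by a new terminal leaf on the same link. Once a port $h$ is chosen, the rest of the round is a run of $\cdfs$ on $H'$ from $h$. (If the component of $h$ has no other terminal, the round ends by rule (d).) By Lemma~\ref{lem:sym}(i), the round ends at $t'$ with probability
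\[
\frac1N\sum_{h}P_{H'}(h,t')\le\frac1N,
\]
where $h$ runs over the free ports of $C$. If the round ends with a merger, the port leading to $v'$ is again a free port of the top cluster. Summing over rounds shows that $v'$ is at least as likely as $t'$.

Now couple the searches on the original and the modified graph. They agree until $v$ is pushed, which happens with probability $\alpha$. The modified search then stops at $v'$ with probability $1/D$. Otherwise the two searches can be made to agree until $\{v\}$ is merged or $t'$ is reached. So the modified search merges $\{v\}$ with probability $(1-1/D)(\alpha-\pi)$, and the first part of the proof applies from that moment. Therefore
\[
\frac12\ge\frac{\alpha}{D}+\frac12\Bigl(1-\frac1D\Bigr)(\alpha-\pi),
\]
that is, $\alpha\le\bigl(D+(D-1)\pi\bigr)/(D+1)$.
\end{proof}

Thus $\cdfs$ needs at most $F(H)$ expected steps plus the expected number of persistent nodes. The second term can be large even when $d$ is small.

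\begin{example}\label{ex:detour}
Join $s$ to a node $u$ both by a link and by a path through $n-3$ further nodes, and let $t$ be a leaf at $u$. The search takes the long path at once with probability $1/2$. Otherwise it takes that path from $u$ with probability $1/2$. It needs about $3n/4$ steps, although $d_G(s,t)=2$ and $F(G)\approx 2n/3$.
\end{example}

\paragraph{The confined search.} The seeker must abandon long detours. But Lemma~\ref{lem:sym} concerns a fixed graph, so the places where she turns back must not depend on the route she took. We therefore confine her to a random subgraph that is independent of the search, and whose nodes she can recognize cheaply.

Fix $\eta\in(0,1)$ and integers $a\ge2$, $r>\max\{a,d\}$ and $K>a$. Put $M=a^{a+1}$ and $\theta=\eta/M$. A \emph{hub} is the source or a node of degree at least $K$. Let $\rho(v)$ be the distance from $v$ to the nearest hub. A node is \emph{near} if it has a path of length at most $a$ to a hub on which all nodes except the last have degree at most $a$. Hubs are near. The seeker can check whether a visited node is near by visiting at most $a+\dots+a^a\le M$ further nodes.

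Mark every node independently with probability $\theta$. A \emph{beacon} is a hub or a marked near node. Let $W$ be the set of nodes within distance $3r$ of a beacon. Let $H$ be the component of $s$ in the subgraph induced by $W$, with a separate dummy leaf at the end of each link that leaves it. Every real node of $H$ has the same degree as in $G$. Since $s$ is a beacon, $H$ contains all nodes within distance $d$ of $s$.

The \emph{confined search} simulates $\cdfs$ on $H$, with random choices independent of the marks. The first time the simulation leads to a node $v$ of $G$, the seeker visits $v$, if she has not done so already, and decides whether $v\in W$ as follows.
\begin{itemize}
\item Suppose a path of at most $2r$ links that she has already crossed joins $v$ to a node whose test found a beacon within distance $r$. Then $v\in W$.
\item Otherwise she \emph{tests} $v$. She examines nodes in breadth first order from $v$, starting with $v$, until she finds a beacon or exhausts the ball of radius $3r$. To \emph{examine} a node is to visit it, reveal its mark and, if it is marked, check whether it is near.
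\end{itemize}
If $H$ is exhausted, she visits the remaining nodes in any feasible order. The cost of confinement is controlled by the sets
\[
X=\{v:\rho(v)\le7r,\ v\text{ is not near}\},\qquad Y=\{v: r<\rho(v)\le7r\}.
\]

\begin{lemma}\label{lem:tests}
The expected number of nodes that are examined, or visited during checks, is at most $|X|+|Y|/\theta+\eta n+(1+n/r)/\theta$.
\end{lemma}

\begin{proof}
A tested node is in $W$ or adjacent to $W$, so it has $\rho\le a+3r+1\le4r$. Hence every examined node has $\rho\le7r$, and at most $|X|$ examined nodes are not near. Checks visit at most $M\theta n=\eta n$ nodes in expectation.

At most $|Y|$ tested nodes have $\rho>r$. Every other test finds a beacon within distance $r$. Consider the tree formed by the links through which nodes were first visited. Two tested nodes with $\rho\le r$ are more than $2r$ apart in this tree, as otherwise the later one would not have been tested. If there are at least two such nodes, the balls of radius $r$ around them in the tree are disjoint and have at least $r$ nodes each. So there are at most $|Y|+1+n/r$ tests in total.

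The seeker's actions depend only on marks that have been revealed. A near node examined for the first time is therefore marked with conditional probability $\theta$, and in that case it ends a test. Thus $\theta$ times the expected number of examined near nodes is at most $|Y|+1+n/r$.
\end{proof}

The next two lemmas are proved in the Appendix. The first shows that few near nodes are persistent. The second shows that a random choice of parameters makes $X$ and $Y$ small in every network.

\begin{lemma}\label{lem:persist}
There is a constant $C_0=C_0(a,\eta)$ with the following property. Let $Z$ be a rooted subtree of a connected graph $H$, of depth at most $a$, whose non-root nodes have degree at most $a$ in $H$. Then, for any $s\ne t$, the expected number of persistent nodes in $Z$ is at most $\eta|Z|+C_0$.
\end{lemma}

Call a triple $(a,r,K)$ as above \emph{admissible} if also $r\ge1/(\theta\eta)$ and $K\ge2C_0/\eta$.

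\begin{lemma}\label{lem:scales}
There is a distribution on finitely many admissible triples, depending only on $d$ and $\eta$, such that $\Ex\bigl(2|X|+|Y|/\theta\bigr)\le\eta n$ for every $n$ and every connected graph on $n$ nodes.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:seeker}]
We may assume $\varepsilon<1$ and $t\ne s$. Let $\eta=\varepsilon/5$ and $m=|E(G)|$. The strategy $\sigma_{d,\varepsilon}$ draws a triple as in Lemma~\ref{lem:scales} and runs the confined search. A blind seeker can do this.

Fix the triple and the marks, so that $H$ is fixed. We have $f(\deg(s))+f(\deg(t))\ge1$, which pays for the step to $t$. So, by Lemma~\ref{lem:degree}, the expected number of real nodes other than $s$ that the simulation visits up to $t$ is at most $F(G)$ plus the expected number of persistent real nodes.

Real nodes of $H$ that are not near belong to $X$. Give each near node that is not a hub a parent, namely the next node on a shortest path witnessing that it is near. This partitions the near nodes into trees rooted at hubs. Each tree lies in $W$, so it is either disjoint from $H$ or a subtree of $H$ as in Lemma~\ref{lem:persist}. There are at most $1+2m/K$ hubs. The expected number of persistent real nodes is therefore at most
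\[
|X|+\eta n+C_0(1+2m/K)\le |X|+\eta n+\eta m+C_0 .
\]
Every other visited node is counted in Lemma~\ref{lem:tests}. For a fixed triple, the expected number of steps is thus at most
\[
F(G)+2|X|+|Y|/\theta+3\eta n+\eta m+C_0+1/\theta .
\]
Averaging over the triples and using $n\le m+1$ gives $F(G)+5\eta m+C$. The bound on the values follows from~\eqref{eq:jensen}.
\end{proof}

\subsection{Budget $b\approx n+n/(d+1)$}

Let $d\ge2$, $n\ge d+1$ and $k=\lfloor n/(d+1)\rfloor-1$. The \emph{flower of height $d$} has $k$ \emph{petals} and one \emph{stalk}, which meet only at $s$. A petal is a cycle through $s$ and $d+1$ other nodes. The stalk is a path of length $d$ from $s$ to the hiding node $t$. Any remaining nodes are leaves at $t$. The flower has $n-1+k<n+n/(d+1)$ links. In the \emph{flower strategy}, the hider labels its nodes other than $s$ uniformly at random.

\begin{theorem}\label{th:flower}
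Fix $d\ge2$ and $\delta>0$.
\begin{enumerate}
\item[(i)] If $n+n/(d+1)\le b\le(1+\delta)n$, then, as $n\to\infty$,
\[
\frac{2d}{3(d+1)}\,n-\frac d3\le\val(n,b,d)\le\Bigl(\frac23+\frac{2\delta}9\Bigr)n+o(n).
\]
\item[(ii)] If the hider may also choose the number of nodes, then, as $b\to\infty$,
\[
\frac{2d}{3(d+2)}\,b-\frac d3-1\le\max_{n\le b+1}\val(n,b,d)\le\frac23b+o(b).
\]
\end{enumerate}
\end{theorem}

Since $\sigma_{d,\varepsilon}$ does not use $n$, the bounds in (ii) hold whether or not the seeker is told the number of nodes. The lower bounds rest on the fact that a petal has two entrances and the stalk has one.

\begin{lemma}\label{lem:flower}
Against the flower strategy, every seeking strategy needs at least
\[
d+\frac23kd\ge\frac{2d}{3(d+1)}\,n-\frac d3
\]
expected steps.
\end{lemma}

\begin{proof}
Fix a pure strategy of the ordinary seeker and the labels of the $2k+1$ neighbours of $s$. A \emph{configuration} says which neighbour starts the stalk and how the others are paired into petals. It is uniformly distributed. We may assign the remaining labels from an independent uniformly random list, in the order in which nodes are first seen. Fix this list too.

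Let $x_i$ be the number of nodes visited along the arm that starts at neighbour $i$. Call a petal \emph{spent} once $d$ of its nodes have been visited. A step on a petal $\{i,j\}$ after which $x_i+x_j<d$ reveals exactly one new node and nothing else. So does a step on a stalk $i$ after which $x_i<d$.

Fix three neighbours and a pairing of all the others. Three configurations remain, each with one distinguished petal among these three neighbours. Take two of them, say $c$ with stalk $i$ and petal $\{j,l\}$, and $c'$ with stalk $j$ and petal $\{i,l\}$. The seeker makes the same choices in $c$ and $c'$ up to and including the first step after which $x_j+x_l=d$ or $x_i+x_l=d$. The object is not found before that step in either configuration. In the first case the distinguished petal of $c$ is spent before the object is found in $c$. In the second case the same holds for $c'$.

So in at least two of the three configurations the distinguished petal is spent before the object is found. Every pair of a configuration and one of its petals belongs to exactly one such triple. Hence at least $2k/3$ petals are spent in expectation. Each takes $d$ steps, and so does the stalk. Finally, $k\ge n/(d+1)-2$.
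\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flower}]
The upper bounds follow from Theorem~\ref{th:seeker} and~\eqref{eq:jensen}, using $n\le b+1$ in (ii). The lower bounds follow from Lemma~\ref{lem:flower}, with $n=\lfloor b(d+1)/(d+2)\rfloor$ in (ii).
\end{proof}

The same strategies form an approximate equilibrium of the non-zero-sum game whenever the benefit $A$ decays slowly.

\begin{corollary}\label{cor:eq}
Let $0<\delta<1/3$ and $d'>d\ge1/\delta$. Suppose that $A(0)=1$, $A(d)\ge1-\delta$ and $A(d')\le2/3$. If $n$ is large enough and $n+n/(d+1)\le b\le(1+\delta)n$, then neither player can gain more than $2\delta n$ by deviating from the flower strategy of height $d$ and $\sigma_{d',\delta/20}$.
\end{corollary}

\begin{proof}
For large $n$, Theorem~\ref{th:seeker} and~\eqref{eq:jensen} show that $\sigma_{d',\delta/20}$ finds any node within distance $d'$ in at most $(2+\delta)n/3$ expected steps. Hiding further away yields at most $2n/3$. So no deviation gives the hider more than $(2+\delta)n/3$.

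By Lemma~\ref{lem:flower}, the flower forces at least $2(1-\delta)n/3$ expected steps for large $n$. So the seeker can gain at most $\delta n$. The hider already receives at least $2(1-\delta)^2n/3$, and can gain at most $5\delta n/3$.
\end{proof}

\subsection{Budget $b=\beta n$ and a blind seeker}

Against a blind seeker, the bound of Theorem~\ref{th:seeker} is the limiting value for every linear budget.

\begin{theorem}\label{th:blind}
For all $\beta>1$ and $\varepsilon>0$ there is $d_0$ such that, for every $d\ge d_0$ and all sufficiently large $n$,
\[
\bigl|\val^\circ(n,\lfloor\beta n\rfloor,d)-\bar f(2\beta)\,n\bigr|\le\varepsilon n .
\]
\end{theorem}

\begin{proof}
The upper bound is in Theorem~\ref{th:seeker}. For the lower bound let $b=\lfloor\beta n\rfloor$, and fix $0<\gamma<\min\{1,2\beta-2\}$. Take the source, a hiding node $t$, $g=\lceil\gamma n\rceil$ \emph{gates}, and $N=n-g-2$ \emph{inner} nodes. Link every gate to $s$. Give $t$ and each gate one unmatched port, and spread $S=2b-3g-1$ unmatched ports as evenly as possible over the inner nodes. For large $n$, the inner degrees are bounded and at least $2$.

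Match these ports uniformly at random, which gives $b$ links in total, and condition on the graph being simple. We use the following fact \citep{Janson}. If the degree sum tends to infinity and the sum of squared degrees is at most a constant times the degree sum, then a uniform matching of ports gives a simple graph with probability bounded away from zero.

Before conditioning, reveal a path from $t$ one link at a time. Each link leads to a gate with conditional probability at least $\gamma/(2\beta)$, and back to the path with probability $O(d/n)$. Otherwise it leads to a new inner node, from which we continue. So $d_G(s,t)>d$ has probability at most $(1-\gamma/(2\beta))^{d-1}+O(d^2/n)$. After conditioning, this probability is at most $\gamma$, provided that $d\ge d_0(\beta,\gamma)$ and $n$ is large.

If $d_G(s,t)>d$, the hider uses an arbitrary feasible strategy instead. Otherwise he deletes the links outside the component of $s$ and attaches the nodes outside it to $t$ as leaves. Those nodes had degree at least $2$, so the budget is respected. The change cannot be noticed before $t$ is visited. We may therefore run a fixed pure blind strategy on the unchanged graph, extending the strategy arbitrarily where it is undefined.

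Fix an inner node $v$ of degree $D$, and consider the simple graphs with $d_G(v,t)>2$. The $D+1$ ports matched to the ports of $v$ and $t$ lie on distinct nodes. Condition on this set of ports and on the rest of the matching. All $(D+1)!$ ways of matching the set to the ports of $v$ and $t$ give simple graphs with $d_G(v,t)>2$, so they are equally likely. The blind seeker acts identically in all of them until she crosses a port of the set, and this port leads to $t$ with probability $1/(D+1)$. Hence
\[
\Pr\bigl(d_G(s,t)\le d\text{ and $v$ is visited before }t\bigr)\ge f(D)-\gamma-\Pr\bigl(d_G(v,t)\le2\bigr).
\]
Only boundedly many inner nodes are within distance $2$ of $t$. Summing over $v$, the expected number of steps is at least $N\bar f(S/N)-\gamma n-O(1)$. As $n\to\infty$, this quantity divided by $n$ tends to
\[
(1-\gamma)\,\bar f\Bigl(\frac{2\beta-3\gamma}{1-\gamma}\Bigr)-\gamma,
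\]
which exceeds $\bar f(2\beta)-\varepsilon$ for small $\gamma$.
\end{proof}

\section{Conclusions}

When the object must stay within a fixed distance $d$ of the source, links buy the hider asymptotically at most two thirds of a step each, however they are arranged. For large $d$ this rate is nearly attained by cycles that the seeker cannot tell from the true route until she has almost completed them. Against a blind seeker, additional links keep paying at the rate given by $\bar f$, and a random network with nearly equal degrees is asymptotically optimal.

For the ordinary seeker, with $n$ given and $b=\beta n$, our results place the limiting value per node between $2/3$ and $\bar f(2\beta)$. We conjecture that $2/3$ is correct, even with no budget constraint. A proof would have to exploit the labels of unvisited nodes, which our strategy ignores. It would also be interesting to know how fast $d$ may grow with $n$ in Theorem~\ref{th:seeker}.

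\begin{thebibliography}{10}

\bibitem[Alpern and Lidbetter(2013)]{AL}
S.~Alpern and T.~Lidbetter. Mining coal or finding terrorists: The expanding search paradigm. \emph{Operations Research}, 61:265--279, 2013.

\bibitem[Anderson(1981)]{Anderson}
E.~J. Anderson. Mazes: Search games on unknown networks. \emph{Networks}, 11:393--397, 1981.

\bibitem[Bloch et~al.(2025)]{BDD}
F.~Bloch, B.~Dutta, and M.~Dziubi\'nski. Strategic hiding and exploration in networks. arXiv:2510.16994, 2025.

\bibitem[Gabow(2000)]{Gabow}
H.~N. Gabow. Path-based depth-first search for strong and biconnected components. \emph{Information Processing Letters}, 74:107--114, 2000.

\bibitem[Gal and Anderson(1990)]{GA}
S.~Gal and E.~J. Anderson. Search in a maze. \emph{Probability in the Engineering and Informational Sciences}, 4:311--318, 1990.

\bibitem[Gladkov and Pak(2024)]{GP}
N.~Gladkov and I.~Pak. Exploring mazes at random. Preprint, 2024.

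\bibitem[Janson(2009)]{Janson}
S.~Janson. The probability that a random multigraph is simple. \emph{Combinatorics, Probability and Computing}, 18:205--225, 2009.

\bibitem[Petru\v{c}e\c{n}a(2026)]{Petrucena}
K.~Petru\v{c}e\c{n}a. An optimal survival strategy for online graph exploration with fatal vertices. arXiv:2611.23540, 2026.

\bibitem[Ray and Sen(2024)]{RS}
G.~Ray and A.~Sen. Minimal spanning arborescence. arXiv:2401.13238, 2024.

\bibitem[Wilson(1996)]{Wilson}
D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{Proceedings of the 28th ACM Symposium on Theory of Computing}, pages 296--303, 1996.

\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{Persistent nodes near a hub}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
Let $z$ be the root of $Z$, and call the components of $Z-z$ \emph{branches}. Each has at most $M$ nodes. A newly pushed node of a branch has at most $a$ free ports, even if $s'$ or $t'$ is attached to it. Let $c=a^{-a}$, and choose an integer $J$ with $(1-c)^J\le\eta$.

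Suppose that a node $u$ of a branch has just been pushed and was not entered from its parent. A \emph{trial} at $u$ succeeds if the search now follows the path in $Z$ from $u$ towards $z$ until it reaches $z$ or a previously visited node. Whatever the past, this has probability at least $c$. A trial is decided before any node of another branch is pushed.

As long as $z$ is unvisited, the first visit to each branch starts a trial, and a success visits $z$. So in expectation at most $1/c$ branches, and at most $M/c$ nodes of $Z$, are visited while $z$ is unvisited.

Now let $v\in Z$ be pushed after $z$. As long as $\{v\}$ is unmerged, all nodes visited before $v$ lie in clusters below it. Consider a branch that does not contain $v$, and suppose that its first node $u$ to be pushed after $v$ is pushed while $\{v\}$ is unmerged. Every ancestor of $u$ is either unvisited or was visited before $v$. So $u$ was not entered from its parent, and a trial starts at $u$. A success reaches a cluster below $\{v\}$, and so merges $\{v\}$.

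If $v$ is persistent and at least $(J+1)M$ nodes of $Z$ are pushed after it, then at least $J$ such trials take place and all of them fail. For each $v$ this has probability at most $\eta$. At most $(J+1)M$ nodes of $Z$ are followed by fewer than $(J+1)M$ others. The lemma follows with $C_0=1+M/c+(J+1)M$.
\end{proof}

\subsection*{The choice of parameters}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
The \emph{profile} of a node is the sequence $\Delta_0\le\Delta_1\le\cdots$, where $\Delta_j$ is the largest degree within distance $j$ of the node, and $s$ is counted as having degree $\infty$. Put $\Delta_{-1}=0$. Let $\Omega$ be the compact space of all non-decreasing sequences in $\mathbb N\cup\{\infty\}$, with the product topology.

A node has $\rho\le j$ exactly when $\Delta_j\ge K$. It is near if $\Delta_{j-1}\le a$ and $\Delta_j\ge K$ for some $0\le j\le a$. So the profiles of nodes of $X$ and $Y$ lie, respectively, in
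\begin{align*}
\mathcal X&=\{\Delta_{7r}\ge K\}\setminus\bigcup_{j=0}^{a}\{\Delta_{j-1}\le a,\ \Delta_j\ge K\},\\
\mathcal Y&=\{\Delta_r<K\le\Delta_{7r}\}.
\end{align*}
Both sets are open and closed, so the function $\psi_{a,r,K}=2\cdot\mathbf 1_{\mathcal X}+\theta^{-1}\mathbf 1_{\mathcal Y}$ is continuous on $\Omega$. It suffices to find a finite convex combination of these functions, over admissible triples, that is less than $\eta$ everywhere. The lemma then follows by summing over the nodes.

Let $\mu$ be any Borel probability measure on $\Omega$. Let $I$ be the first index with $\Delta_I=\infty$, and put $I=\infty$ if there is none. Consider the events
\begin{align*}
B_1&=\{I<\infty,\ \max(I,\Delta_{I-1})>a\},\\
B_2&=\{r<I<\infty\},\\
B_3&=\{K\le\Delta_j<\infty\text{ for some }j\le7r\}.
\end{align*}
They decrease to the empty set as $a$, $r$ and (for fixed $r$) $K$ grow, respectively. Choose $a$ with $\mu(B_1)<\eta/6$, which fixes $\theta$. Then choose $r$ with $\mu(B_2)<\theta\eta/3$, and then $K$ with $\mu(B_3)<\theta\eta/9$, both large enough for the triple to be admissible. We have $\mathcal X\subseteq B_1\cup B_3$ and $\mathcal Y\subseteq B_2\cup B_3$, so
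\begin{equation}\label{eq:measure}
\int\psi_{a,r,K}\,d\mu<\frac\eta3+\frac{2\eta}9+\frac\eta3+\frac\eta9=\eta .
\end{equation}

Suppose that no finite convex combination is less than $\eta$ everywhere. Then the convex hull of the functions $\psi_{a,r,K}$ is disjoint from the open convex set $U=\{\varphi\in C(\Omega):\max\varphi<\eta\}$. By the Hahn--Banach theorem, there is a non-zero continuous linear functional $\Lambda$ with $\Lambda\varphi\le\Lambda\psi_{a,r,K}$ for all $\varphi\in U$ and all admissible triples. Since $U$ contains every non-positive function, $\Lambda$ is positive. After scaling, the Riesz representation theorem shows that $\Lambda$ is integration against a probability measure $\mu$. Taking $\varphi$ constant gives $\int\psi_{a,r,K}\,d\mu\ge\eta$ for every admissible triple, which contradicts~\eqref{eq:measure}.
\end{proof}

\end{document}
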